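# A Near-Linear Time Algorithm for Matching on the Path Graphs of Planar Networks, with Application to the Inverse Spanning Tree Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ahuja and Orlin reduced the inverse spanning tree problem to node weighted matching on a *path graph*, which joins each nontree arc to the tree arcs on its fundamental cycle. We ask whether these problems become easier when the underlying network is planar. The path graph of a planar network with $m$ arcs can have $\Omega(m^2)$ arcs, so planar flow algorithms do not apply to it. We show that a maximum weight independent set in such a graph can nevertheless be found by one sweep around the spanning tree, in $O(m \log m)$ time for arbitrary real weights. With unit weights, the sweep also yields a maximum matching. Both results hold for every bipartite circle graph given by its two-colored chord diagram. For planar networks, we obtain deterministic $O(m \log^2 m)$ algorithms for the node weighted matching problem and for the inverse spanning tree problem under any weighted $L_1$ norm. The best previous bounds known to us are $m^{1+o(1)}$ for polynomially bounded integer weights, and roughly quadratic for real weights.

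## 1. INTRODUCTION

This paper concerns the inverse spanning tree problem on planar networks and the matching problem dual to it. Let $G^0$ be a connected undirected network with $n$ nodes and $m \ge 2$ arcs, and let $T^0$ be a spanning tree of $G^0$. We allow parallel arcs; a planar network without them has $m = O(n)$. Arc $j$ has a cost $c_j$. For a nontree arc $j$, we write $\mathbf{P}[j]$ for the set of tree arcs on the path between its endpoints. We count each arithmetic operation and each comparison as one step. The objects of study are the following.

**Path Graph.** The path graph $G'$ has one node for each arc of $G^0$. It contains the arc $(i,j)$ whenever $j$ is a nontree arc and $i \in \mathbf{P}[j]$. The tree $T^0$ is a minimum spanning tree for a cost vector $d$ if and only if

$$d_i \le d_j \quad \text{for every arc } (i,j) \text{ of } G'. \tag{1}$$

**Inverse Spanning Tree Problem.** Given weights $u_j \ge 0$, minimize $\sum_j u_j |d_j - c_j|$ subject to (1). The problem is *unweighted* if every $u_j = 1$.

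**Node Weighted Matching Problem.** Find a matching $M$ of $G'$ that maximizes $\sum_{(i,j)\in M} (c_i - c_j)$. Since $c$ is arbitrary, this covers arbitrary node weights.

**Independent Set Problem.** Given real node weights $w$, find a set of pairwise nonadjacent nodes of $G'$ of maximum total weight.

Sokkalingam, Ahuja and Orlin [1999] solved the unweighted inverse problem in $O(n^3)$ time. Ahuja and Orlin [1998] showed that its optimal value equals that of the node weighted matching problem. They solved both in $O(n^2 \log n)$ time, by replacing $G'$ with a network of $O(m \log n)$ arcs. Hochbaum [2003] treated weighted and convex deviation costs using minimum cuts. The flow algorithms of Chen et al. [2022] and van den Brand et al. [2023], applied to the compact network, give $m^{1+o(1)}$ time when the weights $u_j$ are polynomially bounded integers. For real weights, the best bounds we know are quadratic in $m$, up to logarithmic factors.

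None of these algorithms uses planarity. Planarity does help in testing (1) and in sensitivity analysis (Booth and Westbrook [1994]), and planar flow problems with many sources and sinks can be solved in near-linear time (Borradaile et al. [2017]). But $G'$ does not inherit planarity from $G^0$. If $T^0$ is a path and the nontree arcs are nested, then $G'$ contains a complete bipartite graph with $\Omega(m)$ nodes on each side.

We show that planarity can be exploited all the same. When $G^0$ is planar, we solve

1. the independent set problem in $O(m \log m)$ time (Theorem 1);
2. the weighted inverse spanning tree problem in $O(m \log^2 m)$ time (Theorem 2);
3. the maximum cardinality matching problem on $G'$ in $O(m \log m)$ time (Theorem 3); and
4. the node weighted matching problem in $O(m \log^2 m)$ time (Theorem 4).

The algorithms are deterministic and strongly polynomial, and they use no flow subroutine. On a word RAM, one factor of $\log m$ drops to $\log\log m$ in the last two results and in the unweighted case of the second. We obtain no improvement for nonplanar networks.

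The path graphs of planar networks are exactly the bipartite circle graphs (de Fraysseix [1981]). In general circle graphs, the independent set problem is solved by dynamic programming in quadratic time (Gavril [1973], Supowit [1987]; see Nash and Gregg [2010] for an output-sensitive bound). The closest near-linear result known to us is due to Liou, Tan and Lee [1989]. They solve the unweighted problem for the subclass formed by the horizontal and vertical chords of a simple rectilinear polygon.

Our main step is to store the whole dynamic programming table implicitly, as a collection of *tokens* that pass between two stacks. Representing a table by its second differences is an idea familiar from Tiskin [2008] and from the use of Monge matrices in planar graphs (Fakcharoenphol and Rao [2006]). Our rule for choosing tokens resembles the greedy rule of Glover [1967] for convex bipartite graphs, except that it postpones the choice of partners.

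Section 2 reduces the inverse and matching problems to problems on chords. Section 3 recalls the quadratic algorithm, Section 4 accelerates it, and Section 5 extracts the matching.

## 2. APPLICATION TO THE INVERSE SPANNING TREE PROBLEM

The reductions in this section are known in substance. We prove them in the form that we need.

A *diagram* is a set of $m$ chords, each colored red or blue. Chord $e$ has ends $l(e) < r(e)$, and the $2m$ ends are the integers $1, \dots, 2m$. Two chords *cross* if their ends alternate. We require that chords of the same color never cross. The graph of the diagram has the chords as nodes and the crossing pairs as arcs. Any subset of the chords is again a diagram once its ends are renumbered.

**Lemma 1** (de Fraysseix [1981]). *If $G^0$ is planar, then $G'$ is the graph of a diagram whose red chords are the tree arcs and whose blue chords are the nontree arcs. The diagram can be built in $O(m)$ time.*

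**Proof.** Embed $G^0$ in the sphere in linear time (Hopcroft and Tarjan [1974]), and thicken $T^0$ to a thin disc $D$. Walk once around the boundary of $D$. Record each tree arc on passing either side of its midpoint, and each nontree arc at the two points where it leaves $D$.

The two records of each tree arc are joined by a segment across $D$, and these segments are disjoint. The two records of each nontree arc are joined by the arc itself, and these curves are disjoint and lie in the complementary disc. Hence chords of the same color do not cross.

The segment of tree arc $i$ cuts $D$ into two parts, which contain the two components of $T^0 - i$. So $j$ crosses $i$ exactly when the endpoints of $j$ lie in different components, that is, when $i \in \mathbf{P}[j]$. ♦

Now consider the more general problem of minimizing $\sum_j h_j(d_j)$ subject to (1), where each $h_j$ is convex and each $d_j$ must be one of the values $v_1 < \dots < v_K$.

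The inverse spanning tree problem has this form, with the distinct costs as the values. Indeed, suppose that an optimal $d$ uses a value that is not a cost, and move all arcs having that value together. The objective is linear in their common value until it meets a cost or another value of $d$. We can therefore reach such a point without increasing the objective, and repeat.

Let $\lambda_q(j) = (h_j(v_{q+1}) - h_j(v_q))/(v_{q+1} - v_q)$, and let $\lambda_q(U) = \sum_{j \in U} \lambda_q(j)$. By convexity, $\lambda_q(j)$ is nondecreasing in $q$. Call a set $U$ *closed* if it contains every blue chord that crosses one of its red chords. The next lemma is the threshold principle used by Hochbaum and Queyranne [2003].

**Lemma 2.** *Let $1 \le k < K$, and let $U$ minimize $\lambda_k(U)$ among closed sets. Then some optimal $d$ satisfies $U = \{j : d_j > v_k\}$.*

**Proof.** A vector $d$ satisfies (1) exactly when all the sets $V_q = \{j : d_j > v_q\}$ are closed. Its objective value is a constant plus $\sum_q (v_{q+1} - v_q)\lambda_q(V_q)$.

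Take an optimal $d$. Replace $V_q$ by $V_q \cup U$ for $q<k$, by $U$ for $q=k$, and by $V_q \cap U$ for $q>k$. The new sets are closed and nested, so they define a feasible vector. The term for $q = k$ does not increase. For $q<k$, the change in $\lambda_q(V_q)$ is

$$\lambda_q(U \setminus V_q) \le \lambda_k(U \setminus V_q) = \lambda_k(U) - \lambda_k(U \cap V_q) \le 0.$$

For $q>k$, it is

$$-\lambda_q(V_q \setminus U) \le -\lambda_k(V_q \setminus U) = \lambda_k(U) - \lambda_k(U \cup V_q) \le 0. \quad ♦$$

A set $U$ is closed exactly when the red chords inside $U$ and the blue chords outside $U$ together form an independent set. Finding $U$ is thus an independent set problem, with weight $-\lambda_k(i)$ on each red chord $i$ and weight $\lambda_k(j)$ on each blue chord $j$. Chords of nonpositive weight can be left out of the independent set.

We take $k = \lfloor K/2 \rfloor$. We then recurse on $U$ with the values above $v_k$, and on its complement with the other values. All constraints between the two parts hold automatically. We stop when a part is empty or has only one value left. Passing each part its sorted list of ends takes linear time. This gives the following.

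**Property 1.** *The problem with $K$ values reduces to $\lceil \log_2 K \rceil$ rounds of independent set problems, and the diagrams in each round have at most $m$ chords in total. For the inverse spanning tree problem, $K \le m$ and chord $j$ has weight $\pm u_j$.*

An optimal matching can be recovered from an optimal cost vector.

**Lemma 3.** *Given an optimal solution $d$ of the unweighted inverse problem, the node weighted matching problem reduces to maximum cardinality matching problems on diagrams with at most $2m$ chords in total.*

**Proof.** Every matching $M$ satisfies

$$\sum_{(i,j)\in M} (c_i - c_j) \le \sum_{(i,j)\in M} \big[(c_i - d_i) + (d_j - c_j)\big] \le \sum_j |d_j - c_j|.$$

By the duality shown in Section 2 of Ahuja and Orlin [1998], some matching attains equality throughout. Let $H$ consist of the arcs $(i,j)$ of $G'$ with $c_i \ge d_i = d_j \ge c_j$, and call a node *required* if its cost differs in $c$ and $d$. Equality holds exactly when $M \subseteq H$ and $M$ covers all required nodes. The graph $H$ is a disjoint union of graphs of diagrams, one for each value of $d$.

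Find a maximum matching $M_1$ of $H$ after deleting the red nodes that are not required. It covers all required red nodes, because some matching does. Similarly, find $M_2$ covering all required blue nodes.

We combine them as in Mendelsohn and Dulmage [1958]. Suppose that, within one component of $M_1 \cup M_2$, the matching $M_1$ misses a required blue node and $M_2$ misses a required red node. The component is then an alternating path that starts with an arc of $M_2$ and ends with an arc of $M_1$. Its length is even, yet its ends have different colors, which is impossible. So in each component we can select one of the two matchings that covers all its required nodes. ♦

## 3. AN $O(m^2)$ ALGORITHM

We now recall the dynamic program for the independent set problem. Assume that all weights are positive.

We regard the positions $t = 1, \dots, 2m$ as times. A chord $e$ is *open* at time $t$ if $l(e) \le t < r(e)$. Chord $p$ is *older* than $e$ if $l(p) < l(e)$. We add an uncolored dummy chord $o$ with $l(o) = 0$ and $r(o) = 2m+1$, which is always open.

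For a chord $p$ open at time $t$, let $F(p,t)$ be the maximum weight of an independent set of chords $f$ with $l(p) < l(f)$ and $r(f) \le t$. Then $F(p,l(p)) = 0$, and the optimal value is $F(o,2m)$. For $l(p)<t<r(p)$, define the *gain*

$$\Delta_t(p) = F(p,t) - F(p,t-1).$$

For chords $p$ and $e$ that are open at time $t$, with $p$ older than $e$, define the *loss*

$$L_t(p,e) = F(p,t) - F(p,l(e)) - F(e,t).$$

The loss is the weight given up by forbidding the chords that cross $e$.

**Property 2.** *If $t = r(e)$ and $p$ is older than $e$, then $\Delta_t(p) = \max\{0,\, w_e - L_{t-1}(p,e)\}$. In all other cases, $\Delta_t(p) = 0$.*

**Proof.** In the other cases, no new chord becomes available to $F(p,\cdot)$ at time $t$. In the stated case, the best set that omits $e$ has weight $F(p,t-1)$. In a set that includes $e$, every other chord lies before $e$ or inside it. The best such set has weight $F(p,l(e)) + w_e + F(e,t-1)$. ♦

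Property 2 fills the table in $O(m^2)$ time. To recover an optimal set, we scan $t$ from $2m$ down to $1$. We keep a stack that initially holds $o$, and we let $p$ denote its top. If $t = r(e)$ and $\Delta_t(p) > 0$, we select $e$ and push it. If $t = l(p)$, we pop $p$. This scan follows the recurrence, since after selecting $e$ it treats first $F(e,t-1)$ and then $F(p,l(e))$.

**Property 3.** *If the condition $\Delta_t(p) > 0$ can be tested in constant time, then an optimal independent set can be found in $O(m)$ time.*

## 4. AN $O(m \log m)$ ALGORITHM

The algorithm of Section 3 makes no use of the colors, and it may change $\Omega(m)$ entries of the table at each step. We now use the colors to arrange the open chords in an order along which the gains are monotone. All the changes in one step can then be made together.

### Notation and Definitions

The *signed position* of a chord is $\sigma(e) = -l(e)$ if $e$ is red, and $\sigma(e) = l(e)$ if $e$ is blue. We set $\sigma(o) = 0$.

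Chords of one color do not cross, so the open chords of each color form a stack. In particular, the following holds.

**Property 4.** *When a chord closes, all other open chords of its color are older than it.*

A *token* has a positive *mass*, an integer *key*, a color, and a time *stamp*. We may divide a token into two tokens with the same key, color and stamp. Initially there are no tokens.

When chord $e$ closes at time $t = r(e)$, a token is *eligible* if

- its color is opposite to that of $e$;
- its stamp exceeds $l(e)$; and
- its key has absolute value less than $l(e)$.

Chord $e$ collects eligible tokens in increasing order of key if it is red, and in decreasing order of key if it is blue. It stops when it has collected mass $w_e$, dividing the last token if necessary. If the eligible tokens run out first, it creates a token with key $-\sigma(e)$ and the missing mass. Let $Z_e$ denote the resulting collection, which has mass exactly $w_e$. Every token of $Z_e$ then receives the color of $e$ and the stamp $t$.

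Keys never change. The absolute value of a key is the left end of a chord that has already closed, so no key equals the signed position of an open chord.

As an example, take the four chords in Figure 1. Their graph is the path $B$-$A$-$C$-$D$.

| Time | Closing chord | Color | Weight | Tokens collected | Token created |
|---|---|---|---|---|---|
| 4 | $A=[1,4]$ | blue | 3 | none | key $-1$, mass 3 |
| 6 | $C=[3,6]$ | red | 2 | key $-1$, mass 2 | none |
| 7 | $D=[5,7]$ | blue | 3 | key $-1$, mass 2 | key $-5$, mass 1 |
| 8 | $B=[2,8]$ | red | 2 | key $-1$, mass 2 | none |

**Figure 1. The movement of tokens in a small diagram.**

### Representing the Table by Tokens

The next lemma shows that the tokens encode every loss and every gain.

**Lemma 4.** *The following statements hold after each time $t$.*

*(a) Let $p$ and $f$ be open, with $p$ older than $f$. Then $L_t(p,f)$ is the total mass of the tokens that have the color opposite to $f$, a stamp greater than $l(f)$, and a key strictly between $\sigma(f)$ and $\sigma(p)$.*

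*(b) Let $t = r(e)$, and let $p$ be open. If $e$ is red, then $\Delta_t(p)$ is the mass of the tokens of $Z_e$ with key greater than $\sigma(p)$. If $e$ is blue, it is the mass of those with key less than $\sigma(p)$.*

**Proof.** We use induction on $t$. At time 0 there is nothing to prove.

Suppose that $t = l(f)$. No token changes and all gains are zero, so (a) persists for the old pairs. For a new pair $(p,f)$ we have $L_t(p,f) = 0$, and no token has a stamp greater than $t$.

Now suppose that $t = r(e)$. Exchanging the colors and negating all keys and signed positions preserves the rules and the lemma. We may therefore assume that $e$ is red. Put $s = l(e)$. The keys in $Z_e$ lie in the interval $(-s, s]$, and only a newly created token has key $s$.

We first prove (b). Suppose that $p$ is older than $e$, so that $-s < \sigma(p) < s$. By (a) at time $t-1$, the loss $L_{t-1}(p,e)$ is the mass of the eligible tokens with key less than $\sigma(p)$. Chord $e$ collects the smallest keys first. Hence the tokens of $Z_e$ with key less than $\sigma(p)$ have mass $\min\{w_e, L_{t-1}(p,e)\}$. The other tokens of $Z_e$ have mass $\max\{0, w_e - L_{t-1}(p,e)\}$, which is $\Delta_t(p)$ by Property 2.

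If $p$ is not older than $e$, then $p$ is blue by Property 4, and so $\sigma(p) > s$. No key in $Z_e$ exceeds $\sigma(p)$, and Property 2 gives $\Delta_t(p) = 0$. This proves (b).

We next prove (a). By the definition of the loss,

$$L_t(p,f) - L_{t-1}(p,f) = \Delta_t(p) - \Delta_t(f). \tag{2}$$

Let $Y$ be the set of tokens of $Z_e$ with key strictly between $\sigma(f)$ and $\sigma(p)$. Among the tokens with keys in this range, only those of $Y$ are created or altered at time $t$.

*Case 1: $f$ is blue.* Then $\sigma(p) < \sigma(f)$, so (b) and (2) show that the loss increases by the mass of $Y$. Before the step, the tokens of $Y$ were blue or did not exist, and so they were not counted in (a). Afterwards they are red with stamp $t > l(f)$, and so they are counted.

*Case 2: $f$ is red.* Then $\sigma(f) < \sigma(p)$, so the loss decreases by the mass of $Y$. By Property 4, $l(f) < s$. The keys in $Y$ are less than $\sigma(p) < l(f) < s$, so $Y$ contains no newly created token. Before the step, its tokens were blue with stamps greater than $s > l(f)$, and so they were counted in (a). Afterwards they are red, and so they are not.

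In both cases the two sides of (a) change by the same amount. ♦

Let $\theta(e)$ be the largest key in $Z_e$ if $e$ is red, and the smallest if $e$ is blue. Lemma 4(b) has the following consequence.

**Property 5.** *Let $t = r(e)$. If $e$ is red, then $\Delta_t(p) > 0$ exactly when $\sigma(p) < \theta(e)$. If $e$ is blue, then $\Delta_t(p) > 0$ exactly when $\sigma(p) > \theta(e)$.*

In Figure 1, the gains of the dummy chord are $3, 0, 3, 0$. The backward scan selects $D$ and then $A$, for a total weight of 6.

### Storing the Tokens

Each open chord other than $o$ holds a *bag* of tokens of the opposite color. We maintain the following condition for each open chord $f \ne o$: the tokens of the opposite color with stamp greater than $l(f)$ are exactly those in the bags of $f$ and of the chords above $f$ on its stack. Stamps then need not be stored. Figure 2 gives the algorithm, and each of its steps preserves this condition. Tokens sent to an empty stack can never be eligible, and we drop them.

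```
algorithm token sweep;
begin
    for t := 1 to 2m do
        if t = l(e) for a chord e then
            push e, with an empty bag, on the stack of its color
        else begin
            let e be the chord with r(e) = t, and pop e from its stack;
            remove from bag[e] the eligible tokens that e collects;
            create a token with key -σ(e) if their mass is less than w[e];
            let Z be the collected and created tokens, and record θ(e);
            merge Z into the top bag of the other stack;
            merge the rest of bag[e] into the top bag of the stack of e;
        end;
    recover the independent set by the backward scan, using Property 5;
end;
```

**Figure 2. The independent set algorithm.**

### Worst-Case Complexity

A single step may move many tokens, so we must move them in bulk. We use binary tries, a standard way to obtain mergeable dictionaries (see Karczmarz [2016]).

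Fix a balanced binary tree whose leaves are the keys $-2m, \dots, 2m$. A bag stores its own copy of each node that has one of its tokens below it, together with the total mass of those tokens. Tokens with equal keys in one bag share a leaf.

We can split a bag at a given key, or at a given cumulative mass, by following one path from the root and duplicating the nodes on it. This takes $O(\log m)$ time and creates $O(\log m)$ nodes. The same bounds hold for inserting a token and for finding an extreme key.

To merge two tries, we return one of them if the other is empty. Otherwise we add the masses at the two roots, destroy one root, and merge the corresponding subtrees recursively. A merge takes constant time plus time proportional to the number of nodes that it destroys.

Closing a chord requires two splits by key, at most one split by mass, at most one insertion, one search for an extreme key, and a constant number of merges. The algorithm therefore creates $O(m \log m)$ nodes in all. Each node is destroyed at most once, so the merges take $O(m \log m)$ time in all. By Properties 3 and 5, the backward scan takes $O(m)$ time. We have proved the following result.

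**Theorem 1.** *Given a diagram with $m$ chords and real weights, the token sweep algorithm finds a maximum weight independent set in $O(m \log m)$ time. In particular, this bound holds for the path graph of any planar network with $m$ arcs.*

Combining Theorem 1 with Lemma 1 and Property 1 gives the next result.

**Theorem 2.** *On a planar network with $m$ arcs, the inverse spanning tree problem with arbitrary real costs and nonnegative real weights can be solved in $O(m \log^2 m)$ time. Any separable convex deviation cost can be minimized over a sorted list of $K \ge 2$ permitted values in $O(m \log m \log K)$ time, provided that list entries and function values are available in constant time.*

## 5. AN $O(m \log^2 m)$ NODE WEIGHTED MATCHING ALGORITHM

We now take all weights $w_e$ equal to 1. Every token then has mass 1 and is never divided, and every chord collects or creates exactly one token. We show that a maximum matching can be formed by pairing chords that handled the same token.

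### Matching the Chords of One Token

The *history* of a token is the sequence $e_0, e_1, \dots, e_k$ of chords that handled it, beginning with its creator. The histories partition the chords. By the eligibility rule, each history has the following properties:

(i) the colors alternate;

(ii) $r(e_0) < r(e_1) < \dots < r(e_k)$;

(iii) $l(e_i) < r(e_{i-1})$ for each $i \ge 1$; and

(iv) $l(e_0) < l(e_i)$ for each $i \ge 1$.

Consecutive chords need not cross. For instance, with unit weights the diagram of Figure 1 has the single history $A, C, D, B$, in which $B$ contains $D$. Its only perfect matching pairs $C$ with $D$ and $A$ with $B$.

**Lemma 5.** *A sequence of $q$ chords satisfying (i)–(iv) contains $\lfloor q/2 \rfloor$ disjoint crossing pairs, and they can be found in $O(q)$ time.*

**Proof.** Suppose that $q = k+1 \ge 2$. Let $i$ be the largest index with $l(e_i) < l(e_{i+1})$; it exists by (iv). By (ii) and (iii),

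$$l(e_i) < l(e_{i+1}) < r(e_i) < r(e_{i+1}),$$

so these two chords cross. We pair them, delete them, and claim that the remaining sequence satisfies (i)–(iv).

The claim is clear if $i+1 = k$. Otherwise, the choice of $i$ gives $l(e_{i+2}) < l(e_{i+1}) < r(e_i) < r(e_{i+2})$. The chords $e_i$ and $e_{i+2}$ have the same color and cannot cross, so $l(e_{i+2}) < l(e_i)$. By (iv) we have $i \ge 1$, and so $e_0$ is not deleted. Moreover, $l(e_{i+2}) < l(e_i) < r(e_{i-1})$, which is (iii) for the newly adjacent chords. Properties (i) and (ii) clearly persist. This proves the claim, and induction gives the pairs.

The left ends decrease along the part of the sequence after the deleted pair. The search for the next index can therefore resume at the gap, and one scan from right to left suffices. ♦

**Lemma 6.** *The pairs obtained from all the histories form a maximum matching.*

**Proof.** Let the histories have lengths $q_1, q_2, \dots$. A key is positive if its creator is red, and negative if its creator is blue. By Lemma 4(b), the dummy chord gains 1 when $e$ closes if $e$ has the color of the creator of its token, and gains 0 otherwise. A maximum independent set therefore has $\sum_a \lceil q_a/2 \rceil$ chords.

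Its complement has $\sum_a \lfloor q_a/2 \rfloor$ chords and meets every crossing pair, so no matching has more pairs than this. Lemma 5 supplies exactly this many. ♦

### Worst-Case Complexity

With unit weights, a bag can be a meldable heap. Red chords hold heaps ordered by minimum key, and blue chords hold heaps ordered by maximum key.

When a red chord $e$ closes, we discard the minimum of its bag as long as its key is less than $-l(e)$. A discarded token could later be collected only by a red chord that is open now. Such a chord is older than $e$, so the key is out of its range as well. Chord $e$ then collects the minimum token if its key is less than $l(e)$, and otherwise creates a token. Blue chords are treated symmetrically.

Each token is discarded at most once, so the sweep performs $O(m)$ heap operations. Ordinary meldable heaps take $O(\log m)$ time per operation. For integer keys on a word RAM, Mendelson, Tarjan, Thorup and Zwick [2006] give deterministic heaps that support insertion, deletion, finding the minimum, and melding in $O(\log\log m)$ amortized time each. Hence we have the following theorem.

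**Theorem 3.** *A maximum cardinality matching and a maximum cardinality independent set in a diagram with $m$ chords can be found in $O(m \log m)$ time, and in $O(m \log\log m)$ time on a word RAM.*

In the unweighted inverse problem, every positive weight arising in Property 1 equals 1. After sorting the costs, we therefore need $O(\log m)$ rounds of the algorithm of Theorem 3 to find $d$. By Lemma 3, two more rounds yield an optimal matching.

**Theorem 4.** *On a planar network with $m$ arcs, the node weighted matching problem on the path graph and the unweighted inverse spanning tree problem can be solved in $O(m \log^2 m)$ time. On a word RAM that compares two costs in constant time, they can be solved in $O(m \log m \log\log m)$ time.*
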